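# One-Bit Covariance Reconstruction without the Joint Likelihood: Worst-Case Efficiency Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance matrix can be recovered from one-bit samples by estimating each variance from one channel and each covariance from two. We ask how much accuracy this separate procedure can lose against the joint maximum likelihood estimator of the whole array. The samples are independent, real, zero-mean Gaussian vectors, the thresholds follow any fixed piecewise-constant schedule, and the loss is the ratio of large-sample error variances. For a diagonal entry, we find the exact worst case over all arrays and schedules. It is an explicit function of the multiple correlation $r$ between that channel and the others, and it grows as $(1-r^2)^{-1/2}$. For an arbitrary smooth function of the matrix, the loss is at most a universal constant times $\beta^2/\alpha$ when the correlation matrix has its eigenvalues in $[\alpha,\beta]$. For $\alpha\le 1/2$ and $\beta\ge2$, this order is attained with channel-dependent thresholds. Neither bound depends on the array size or on the thresholds.

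## I. Introduction

One-bit converters make large sensor arrays affordable, but array algorithms usually need the covariance matrix of the unquantized signal. With a zero threshold, the arcsine law [1] recovers only the correlation coefficients. Constant [2] and random [3] non-zero thresholds make the variances identifiable as well.

Xiao, Huang, Ramírez, Qian and So [4] proposed a known threshold that changes between sub-intervals. They estimate each variance from its own channel, estimate the covariance with the variances held fixed, and treat larger arrays pair by pair. For two channels, they also derive the joint maximum likelihood estimator (MLE). They argue that it can be skipped when there are few sub-intervals, because it changes the estimate by $O(n^{-1/2})$, where $n$ is the sub-interval length.

However, the estimation error is itself of order $n^{-1/2}$, so this argument does not bound the relative loss. Moreover, the full likelihood of an $M$-channel array involves $M$-dimensional orthant probabilities, which makes a numerical comparison difficult. This raises the question studied here: *over all threshold schedules and all array sizes, how much can be lost by skipping the joint likelihood?*

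Existing guarantees address a different comparison. The operator-norm bounds of [5]–[8] concern particular quantizers and take unquantized data as the benchmark. With poorly placed thresholds, the bits can be arbitrarily less informative than unquantized data, so the relevant benchmark is the Fisher information of the bits themselves. The closest work is on two-stage estimation in probit and copula models [9]–[11], where efficiency is examined numerically and in special cases. A linear counterpart is the loss of equation-by-equation least squares in correlated regressions [12]. We know of no earlier efficiency bound for the separate estimator that is uniform in the thresholds and the dimension.

Our contributions, all in the large-sample limit, are the following.

1. We determine the exact worst-case loss for a diagonal entry. A two-level threshold shared by all channels approaches it.
2. We show that the loss is unbounded already for two channels and two sub-intervals.
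3. We bound the loss by $O(\beta^2/\alpha)$ for every smooth function of the matrix, and by $O(\beta/\sqrt\alpha)$ for functions of its diagonal. Both orders are sharp for $\alpha\le1/2$ and $\beta\ge2$, the first with channel-dependent thresholds.
4. We prove that the loss tends to one as the correlation matrix approaches the identity in operator norm, uniformly in the schedule and the array size.

Section II defines the loss. Sections III and IV treat the diagonal entries and the full matrix, and Section V evaluates the bounds.

### Notation

The standard Gaussian density and tail function are $\phi$ and $Q$. The variables $Z,W,W_1,W_2,\dots$ are independent and standard Gaussian. We write $\mathbb V$ for variance, $\preceq$ for the positive semidefinite order, and $\mathbf A_{\mathcal A}$ for a principal submatrix. For random variables, $\langle X,Y\rangle=\mathbb E[XY]$ and $\|X\|^2=\mathbb E[X^2]$.

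## II. Preliminaries

### A. Problem Formulation

We observe
$$\mathbf x(t)=\operatorname{sign}(\mathbf y(t)-\mathbf v(t)),\qquad t=1,\dots,N,$$
where the $\mathbf y(t)\in\mathbb R^M$ are i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\succ0$. The parameter $\boldsymbol\theta$ consists of the standard deviations $\sigma_i$ and the entries $\rho_{ij}$, $i<j$, of the correlation matrix $\mathbf R$.

A *schedule* is a finite list of known deterministic threshold vectors, each used for a fixed positive fraction of the time. Every channel must have at least one non-zero threshold. An overline denotes the time average over the schedule. We put
$$u_i=\frac{y_i}{\sigma_i},\qquad h_i=\frac{v_i}{\sigma_i},\qquad c_i=\frac{\partial h_i}{\partial\sigma_i},\qquad \varepsilon_{ij}=\sqrt{1-\rho_{ij}^2}.$$
The Fisher information of one bit about its normalized threshold $h$ is
$$\mathcal I(h)=\phi(h)\Lambda(h),\qquad \Lambda(h)=\frac{\phi(h)}{Q(h)Q(-h)}.$$
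We have $\mathcal I(0)=2/\pi$, and $\mathcal I\le1$ by data processing.

### B. Separate Estimator

For a given threshold vector, define the scores
$$\psi_i=\frac{\partial\log\Pr(x_i)}{\partial h_i},\qquad \psi_{ij}=\frac{\partial\log\Pr(x_i,x_j)}{\partial\rho_{ij}},\qquad \psi_{i|j}=\frac{\partial\log\Pr(x_i,x_j)}{\partial h_i}.$$
The separate estimator of [4] solves $\sum_t c_i\psi_i=0$ for $\sigma_i$. It then solves $\sum_t\psi_{ij}=0$ for $\rho_{ij}$, with $\hat\sigma_i$ and $\hat\sigma_j$ inserted. We always take the consistent roots. Let
$$D_i=\overline{c_i^2\mathcal I(h_i)},\qquad D_{ij}=\overline{\|\psi_{ij}\|^2},\qquad K_{ij}=\overline{c_i\langle\psi_{ij},\psi_{i|j}\rangle}.$$
The data form finitely many smooth multinomial models, so the standard linearization of estimating equations applies. As $N\to\infty$ with $M$ fixed, $\sqrt N(\hat{\boldsymbol\theta}-\boldsymbol\theta)$ converges in distribution to $\mathcal N(\mathbf 0,\mathbf V)$, where $\mathbf V=\overline{\mathbb E[\mathbf e\mathbf e^T]}$ and
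$$e_i=\frac{c_i\psi_i}{D_i},\qquad e_{ij}=\frac{\psi_{ij}-K_{ij}e_i-K_{ji}e_j}{D_{ij}}.\tag{1}$$

### C. Joint MLE and Loss

Let $\mathbf F$ be the time-averaged Fisher information matrix (FIM) of all $M$ bits. The averaged cross-covariance of $\mathbf e$ and the full score is the identity. Hence $\mathbf F$ is nonsingular and $\mathbf V\succeq\mathbf F^{-1}$, where $\mathbf F^{-1}$ is the asymptotic covariance of the joint MLE.

For a smooth scalar function of $\boldsymbol\Sigma$ with gradient $\mathbf a\ne\mathbf0$ in $\boldsymbol\theta$, the *loss* is
$$L=\frac{\mathbf a^T\mathbf V\mathbf a}{\mathbf a^T\mathbf F^{-1}\mathbf a}\ge1 .$$
It does not depend on the parameterization. For two channels and a constant threshold, the model is saturated and $L=1$.

## III. Efficiency Analysis of the Diagonal Entries

For $0\le r<1$, define
$$G(r)=\frac{\mathbb E[\Lambda(rZ)]}{\Lambda(0)\sqrt{1-r^2}}.\tag{2}$$
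The first lemma shows that Gaussian side information gives its largest relative gain at a zero threshold.

**Lemma 1.** *Let $s=\sqrt{1-r^2}$. For every real $h$,*
$$s^{-2}\,\mathbb E\left[\mathcal I\left(\frac{h-rZ}{s}\right)\right]\le G(r)\,\mathcal I(h),\tag{3}$$
*with equality at $h=0$. The function $G$ is increasing, and with $m_0=4/\pi-1$,*
$$\frac1s\le G(r)\le\frac1{s\sqrt{1-m_0r^2}}\le\min\left\{\frac{1.18}{s},\frac1{s^2}\right\}.\tag{4}$$

*Proof:* See Appendix A.

The second lemma shows that the gain at zero can be realized even though all parameters are unknown. Let $\mathbf J$ be the FIM of $\mathbf x$ with respect to $\mathbf h$ at $\mathbf h=\mathbf0$. Let $\mathbf C=\frac2\pi\sin^{-1}(\mathbf R)$, taken entrywise, be the covariance of $\mathbf x$ there.

**Lemma 2.** *Fix $\mathbf R$ and a nonempty proper subset $\mathcal A$ of the channels. Let $\sigma_i=1$ on $\mathcal A$ and $\sigma_i=1/\delta$ elsewhere. Let all channels share the threshold $\delta$ for half of the time and $1/\delta$ for the other half. Then the loss for $\sum_{i\in\mathcal A}\sigma_i$ satisfies*
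$$\liminf_{\delta\to0}L\ \ge\ \kappa:=\frac\pi2\,\frac{\mathbf1^T\mathbf C_{\mathcal A}\mathbf1}{\mathbf1^T(\mathbf J_{\mathcal A})^{-1}\mathbf1}.\tag{5}$$

*Proof:* See Appendix B.

The multiple correlation $r_i$ of channel $i$ with the others is given by $r_i^2=1-1/[\mathbf R^{-1}]_{ii}$.

**Theorem 1.**

*(a) For every array and schedule, the loss for $\sigma_i^2$ is at most $G(r_i)$.*

*(b) For $0\le r<1$, the supremum of this loss over all array sizes, all $\boldsymbol\Sigma$ with $r_i\le r$, and all schedules equals $G(r)$. It is unchanged if the schedule must have two equal sub-intervals and a threshold shared by all channels.*

*(c) For two channels with correlation $\rho$, the supremum over the variances and the schedules in (b) is at least $[1-(\frac2\pi\sin^{-1}\rho)^2]^{-1}$.*

*Proof:* (a) Hold all parameters except $\sigma_i$ fixed, and reveal the unquantized $u_j$, $j\neq i$. We can write $u_i=r_iZ+\sqrt{1-r_i^2}\,W$, where $Z$ is revealed and $W$ is independent of everything revealed. The information about $h_i$ is then the left side of (3). By data processing, at every threshold vector,
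$$\left\|\frac{\partial\log\Pr(\mathbf x)}{\partial h_i}\right\|^2\le G(r_i)\,\mathcal I(h_i).\tag{6}$$
Thus $[\mathbf F^{-1}]_{ii}\ge1/F_{ii}\ge1/(G(r_i)D_i)$, whereas $V_{ii}=1/D_i$.

(b) Take $u_1=rZ+\sqrt{1-r^2}\,W$ and $u_j=(Z+W_j)/\sqrt2$ for $j\ge2$, so that $r_1\le r$. Lemma 2 with $\mathcal A=\{1\}$ gives $\kappa=\frac\pi2J_{11}$.

Let $S$ be the score of $(x_1,Z)$ for $h_1$ at $\mathbf h=\mathbf0$. Then $J_{11}=\|\mathbb E[S\mid x_1,\dots,x_M]\|^2$. The average of the bits converges almost surely to $1-2Q(Z)$, so the infinite sequence of bits determines $S$. Martingale convergence and the equality case of (3) give $J_{11}\to\|S\|^2=\frac2\pi G(r)$ as $M\to\infty$.

(c) Put $c=\frac2\pi\sin^{-1}\rho$. At $\mathbf h=\mathbf0$, the four probabilities are $(1\pm c)/4$ and their $h_1$-derivatives are $\pm\phi(0)/2$. Hence $J_{11}=\frac2\pi(1-c^2)^{-1}$, and Lemma 2 applies. ∎

The bound in (c) diverges as $|\rho|\to1$. A small number of sub-intervals is therefore not sufficient for omitting the joint MLE. In this example, the strong channel is calibrated during one sub-interval and serves as a reference for the weak channel during the other.

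## IV. Efficiency Analysis of the Full Matrix

### A. Upper Bounds

Suppose that the eigenvalues of $\mathbf R$ lie in $[\alpha,\beta]$, with $0<\alpha\le1\le\beta$. We compare both $\mathbf F$ and $\mathbf V$ with one diagonal matrix,
$$\mathbf D=\operatorname{diag}(\mathbf D_\sigma,\mathbf D_\rho),\qquad\mathbf D_\sigma=\operatorname{diag}(D_i),\qquad\mathbf D_\rho=\operatorname{diag}(\varepsilon_{ij}^2D_{ij}).$$
This matrix absorbs all dependence on the schedule. The weights $\varepsilon_{ij}^2$ keep highly correlated pairs from costing an additional power of $1/\alpha$.

**Lemma 3.** *We have $\mathbf F\preceq\operatorname{diag}\big(G(\sqrt{1-\alpha})\,\mathbf D_\sigma,\ H\,\mathbf D_\rho\big)$, where*
$$H=\frac1\alpha\min\left\{4\pi,\ \frac{(1+\sqrt{1-\alpha})^2}{\alpha}\right\}.$$

*Proof:* See Appendix C.

**Lemma 4.** *The block of $\mathbf V$ belonging to the $\sigma_i$ is at most $\beta\mathbf D_\sigma^{-1}$. Moreover, $\mathbf V\preceq U^2\mathbf D^{-1}$, where*
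$$U=\beta\sqrt{\min\{2,\beta\}}+3\sqrt{2\beta(\beta-1)}.$$

*Proof:* See Appendix D.

**Theorem 2.** *For every array size, every schedule and every smooth function of $\boldsymbol\Sigma$ with non-zero gradient,*
$$L\le U^2H\le128\pi\,\frac{\beta^2}{\alpha}.\tag{7}$$
*If the function depends only on the diagonal, then*
$$L\le\beta\,G(\sqrt{1-\alpha})\le1.18\,\frac{\beta}{\sqrt\alpha}.\tag{8}$$
*If it depends only on $\boldsymbol\Sigma_{\mathcal A}$, then $\beta$ may be replaced by the largest eigenvalue of $\mathbf R_{\mathcal A}$.*

*Proof:* By (4), $G(\sqrt{1-\alpha})\le1/\alpha\le H$. Lemmas 3 and 4 therefore give
$$\mathbf V\preceq U^2\mathbf D^{-1}\preceq U^2H\,\mathbf F^{-1}.$$
Since $U\le4\sqrt2\beta$, this proves (7). The $\sigma$-blocks of Lemma 4 and of the inverted Lemma 3 give (8). Finally, the separate estimate of $\boldsymbol\Sigma_{\mathcal A}$ uses only the channels in $\mathcal A$, so Lemma 4 can be applied to that subarray. ∎

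The factor $U^2H$ tends to one as $\alpha,\beta\to1$. Thus a small value of $\|\mathbf R-\mathbf I\|_{\mathrm{op}}$ does justify omitting the joint MLE, for any number of channels and sub-intervals. For a single off-diagonal entry we may take $\beta=2$, so its loss is $O(1/\alpha)$.

### B. Lower Bounds

**Theorem 3.** *Let $0<\alpha\le1/2$ and $\beta\ge2$. Each of the following occurs for some array whose correlation matrix has its eigenvalues in $[\alpha,\beta]$.*

*(a) With a shared two-level threshold, a function of the diagonal has $L\ge\beta/(12\sqrt\alpha)$.*

*(b) With three sub-intervals and channel-dependent thresholds, a sum of off-diagonal entries has $L\ge\beta^2/(144\alpha)$. For $\beta=2$, this sum is a single entry.*

*Proof:* See Appendix E.

Hence, in this range of $\alpha$ and $\beta$, both (7) and (8) are sharp up to universal constants.

## V. Numerical Examples

Table I evaluates Theorem 1(c) and the bound $[s\sqrt{1-m_0r^2}]^{-1}$ of (4) for two channels. The values come from these formulas, not from simulation.

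**Table I.** Worst-case loss for a diagonal entry, $M=2$

| Correlation $\rho$ | 0.5 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|
| At least | 1.125 | 2.03 | 2.75 | 5.81 |
| At most | 1.20 | 2.60 | 3.69 | 8.29 |

The experiment in [4, Table I] uses $\rho=0.5$ and reports a loss of about 2% for $\sigma_1$. At that correlation, no schedule can give an asymptotic loss above 20%. At $\rho=0.99$, the separate estimator can need more than five times as many samples as the joint MLE.

As an array example, let $\rho_{ij}=0.5^{|i-j|}$. Then $r_i^2\le0.4$, so every diagonal entry has loss at most $1.37$, whatever the array size and the thresholds.

## VI. Conclusion

The worst-case asymptotic cost of separate one-bit covariance reconstruction is governed by the correlation matrix. It equals $G(r)$ for one variance, and it has order $\beta^2/\alpha$ for the full matrix when $\alpha\le1/2$ and $\beta\ge2$. The constants in (7) and Theorem 3 have not been optimized, and we have not bounded the sample size at which the asymptotic regime begins. We leave open whether Theorem 1(c) is exact, and whether a shared threshold can attain the order $\beta^2/\alpha$.

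## Appendix A: Proof of Lemma 1

Owen's identity [13], which can be checked at $h=0$ and by differentiation, reads
$$Q(h)Q(-h)=\frac1\pi\int_0^1\frac{e^{-h^2(1+z^2)/2}}{1+z^2}\,dz.$$
It follows that
$$\frac1{\Lambda(h)}=\sqrt{\frac2\pi}\int_0^1\frac{e^{-h^2z^2/2}}{1+z^2}\,dz.\tag{9}$$
Let $h\ge0$ and $\ell=\Lambda'/\Lambda$. Then $\ell=h\,m(h)$, where $m(h)$ is the second moment of the density on $[0,1]$ proportional to the integrand in (9).

The function $m$ decreases from $m(0)=m_0$. Therefore $\ell'\le m$, the function $\Lambda$ increases with $|h|$, and
$$\Lambda(0)\le\Lambda(h)\le\Lambda(0)e^{m_0h^2/2}.$$
This proves (4) and the monotonicity of $G$. Taking $hz$ as the variable in (9) shows that $h/\Lambda(h)$ increases, so $h^2m\le1$.

We next show that the even function $A=\Lambda''-h\Lambda'$ is nonincreasing on $[0,\infty)$. Direct differentiation gives
$$\ell=\Lambda(1-2Q)-h,\qquad \ell'=\ell(\ell+h)+2\mathcal I-1,\qquad\mathcal I'=\mathcal I(\ell-h).\tag{10}$$
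Thus $A=\Lambda(2\ell^2+2\mathcal I-1)$, and for $h>0$,
$$\frac{A'}{h\Lambda}\le m(2h^2m^2+4m-1)-\mathcal I(2-4m).\tag{11}$$
We have $\mathcal I\ge\phi\Lambda(0)=\frac2\pi e^{-h^2/2}$. The first identity in (10) gives $m(1.5)<0.21$ and $m(2)<1/6$. There are three cases.

- For $h\le1.5$, we have $m<0.274$. The first term in (11) is below $0.12$, and the subtracted term exceeds $0.18$.
- For $1.5\le h\le2$, the first term is below $0.05$, and the subtracted term exceeds $0.09$.
- For $h\ge2$, the first term is at most $m(6m-1)<0$.

Hence $A'\le0$ for $h>0$.

Let $P_\tau g(h)=\mathbb E[g(e^{-\tau}h+\sqrt{1-e^{-2\tau}}Z)]$ be the Ornstein–Uhlenbeck semigroup. Then $P_\tau\Lambda-\Lambda=\int_0^\tau P_\omega A\,d\omega$. Each $P_\omega A$ is largest at zero, because $A$ is even and nonincreasing in $|h|$. Taking $e^{-\tau}=s$ yields, for every real $h$,
$$\mathbb E[\Lambda(sh+rZ)]\le\Lambda(h)+\mathbb E[\Lambda(rZ)]-\Lambda(0)\le\Lambda(h)\frac{\mathbb E[\Lambda(rZ)]}{\Lambda(0)},\tag{12}$$
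where the last step uses $\Lambda\ge\Lambda(0)$.

Finally, given $rZ+sW=h$, the variable $W$ is $\mathcal N(sh,r^2)$. By Bayes' rule, the left side of (3) equals $\phi(h)\,\mathbb E[\Lambda(sh+rZ)]/s$. Now (12) proves (3), with equality at $h=0$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal B$ be the complement of $\mathcal A$. Use the parameters $\tau_i=\delta\log\sigma_i$ on $\mathcal A$ and $\tau_i=\log\sigma_i$ on $\mathcal B$. The pairs $(h_i,\partial h_i/\partial\tau_i)$ are as follows.

| | $i\in\mathcal A$ | $i\in\mathcal B$ |
|---|---|---|
| First half | $(\delta,-1)$ | $(\delta^2,-\delta^2)$ |
| Second half | $(\delta^{-1},-\delta^{-2})$ | $(1,-1)$ |

Since $\delta^{-4}\mathcal I(1/\delta)\to0$, we have $D_i\to1/\pi$ on $\mathcal A$. At a zero threshold, $\psi_i=-\sqrt{2/\pi}\,x_i$. By (1), the block of $\mathbf V$ for $\boldsymbol\tau_{\mathcal A}$ therefore tends to $\pi\mathbf C_{\mathcal A}$.

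To bound $\mathbf F$ from below, discard the bits of $\mathcal A$ in the second half. The remaining FIM of that half is independent of $\delta$ and has zero rows for $\boldsymbol\tau_{\mathcal A}$. It is positive definite on the parameters of the subarray $\mathcal B$.

At $\mathbf h=\mathbf0$, threshold scores are odd in $\mathbf x$ and correlation scores are even. The FIM of the first half thus tends to $\operatorname{diag}(\mathbf J_{\mathcal A},\mathbf0,\mathbf F_0)$ in the coordinates $(\boldsymbol\tau_{\mathcal A},\boldsymbol\tau_{\mathcal B},\boldsymbol\rho)$. Here $\mathbf F_0\succ0$ by the arcsine law.

The average of the two FIMs consequently has a positive definite limit, in which $\frac12\mathbf J_{\mathcal A}$ is a decoupled block. For $\mathbf a$ the indicator of the coordinates $\boldsymbol\tau_{\mathcal A}$, we obtain
$$\limsup_{\delta\to0}\mathbf a^T\mathbf F^{-1}\mathbf a\le2\,\mathbf1^T(\mathbf J_{\mathcal A})^{-1}\mathbf1.$$
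The gradient of $\sum_{i\in\mathcal A}\sigma_i$ is proportional to $\mathbf a$, so (5) follows. ∎

## Appendix C: Proof of Lemma 3

It suffices to treat one threshold vector and then average.

*Step 1: A diagonal FIM.* Put $s=\sqrt\alpha$. We use a splitting familiar from probit simulation [14],
$$\mathbf u=\boldsymbol\xi+s\mathbf W,\qquad\boldsymbol\xi\sim\mathcal N(\mathbf0,\mathbf R-\alpha\mathbf I),$$
with $\boldsymbol\xi$ independent of $\mathbf W=(W_1,\dots,W_M)^T$. A nearby correlation matrix $\mathbf R'$ is realized by keeping the law of $\boldsymbol\xi$ and giving $\mathbf W$ the covariance $\mathbf I+(\mathbf R'-\mathbf R)/\alpha$. Revealing $\boldsymbol\xi$ can only increase the FIM.

Let $t_i=(h_i-\xi_i)/s$ and $\mu_i=\mathbb E[W_i\mid x_i,\boldsymbol\xi]$. At $\mathbf R'=\mathbf R$, the scores of $(\mathbf x,\boldsymbol\xi)$ are $-\mu_i/s$ for $h_i$ and $\mu_i\mu_j/\alpha$ for $\rho_{ij}$. Given $\boldsymbol\xi$, the $\mu_i$ are independent, with mean zero and variances $\mathcal I(t_i)$. The enlarged FIM is therefore diagonal.

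By (3), its $h_i$ entry is at most $G(\sqrt{1-\alpha})\,\mathcal I(h_i)$. For the pair $(1,2)$, drop the subscripts of $\rho$ and $\varepsilon$, and let $f$ be the density of $(u_1,u_2)$ at $(h_1,h_2)$. By Bayes' rule, the $\rho$ entry is
$$\frac{\mathbb E[\mathcal I(t_1)\mathcal I(t_2)]}{\alpha^2}=\frac{f\,\Gamma}{\alpha},\qquad\Gamma=\mathbb E[\Lambda(W_1)\Lambda(W_2)\mid u_1=h_1,u_2=h_2].$$

Let $\mathbf b=(\mathbf R_{\{1,2\}})^{-1}(h_1,h_2)^T$ and $\mathbf d=\varepsilon\mathbf b$. Price's theorem [15] gives $\psi_{12}=x_1x_2f/\Pr(x_1,x_2)$. Substituting $u_k=h_k+\varepsilon z_k$ in the four probabilities, we find $\varepsilon^2\|\psi_{12}\|^2=f\,\Omega$, where
$$\Omega=\sum_{\text{quadrants }\mathcal Q}\left[\int_{\mathcal Q}e^{-\mathbf d^T\mathbf z-(z_1^2+z_2^2-2\rho z_1z_2)/2}\,d\mathbf z\right]^{-1}.\tag{13}$$
It remains to show that $\Gamma\le\alpha H\,\Omega$. Note that $\alpha\le1-|\rho|\le\varepsilon^2$. Under the conditioning in $\Gamma$, the variable $W_k$ has mean $sb_k$, with $|sb_k|\le|d_k|$, and variance $1-\alpha/\varepsilon^2\le1-\alpha$.

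*Step 2: The bound near the identity.* Let $\eta=\phi/Q$, so that $\Lambda(a)=\eta(a)+\eta(-a)$ and $\int_0^\infty e^{-az-z^2/2}dz=1/\eta(a)$. The classical relation
$$\eta'=\eta(\eta-a)=1-\mathbb V[Z\mid Z>a]\in(0,1)$$
gives $|\Lambda'|\le1$. It also gives $\eta(a)\le(a+\sqrt{a^2+4})/2$, and hence $\Lambda(a)^2\le a^2+4$.

Since $\Lambda\ge1$ is 1-Lipschitz, the Cauchy–Schwarz inequality yields
$$\Gamma\le(1+\sqrt{1-\alpha})^2\Lambda(d_1)\Lambda(d_2).$$
Also $z_1^2+z_2^2-2\rho z_1z_2\ge\alpha|\mathbf z|^2$, so
$$\Omega\ge\alpha\Lambda(d_1/s)\Lambda(d_2/s)\ge\alpha\Lambda(d_1)\Lambda(d_2).$$
This proves the second of the two bounds that define $H$.

*Step 3: The bound $\Gamma\le4\pi\Omega$.* By Cauchy–Schwarz,
$$\Gamma\le\Gamma_0:=\sqrt{(d_1^2+5)(d_2^2+5)}.$$
After reflecting and exchanging coordinates, which may change the sign of $\rho$, assume that $d_1\ge d_2\ge0$. Put $\eta_0=\eta(0)=\sqrt{2/\pi}$. For $d\ge0$,
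$$\eta(d)\ge\max\{\eta_0,d\}\ge\eta_0\sqrt{(d^2+5)/6}.$$

If $\rho\le0$, the positive quadrant in (13) gives $\Omega\ge\eta(d_1)\eta(d_2)\ge\eta_0^2\Gamma_0/6$.

If $\rho>0$, drop the cross term on $\{z_1>0>z_2\}$ and the whole quadratic form on the positive quadrant. This gives
$$\Omega\ge\eta(d_1)\eta(-d_2)+d_1d_2.$$
For $d_2\ge1$, the last term is at least $\Gamma_0/6$. For $d_2\le1$, use $\eta(-d_2)\ge\max\{\eta_0-d_2,0\}$ and $d_1/\sqrt{d_1^2+5}\ge d_2/\sqrt6$ to obtain
$$\frac{\Omega}{\Gamma_0}\ge\frac{\eta_0^2-\eta_0d_2+d_2^2}{6}\ge\frac{\eta_0^2}{8}=\frac1{4\pi}.$$
Thus $\Gamma\le4\pi\Omega$ in every case. ∎

## Appendix D: Proof of Lemma 4

In Steps 1–3, the threshold vector is fixed. Let $\Pi_i$ and $\Pi_{ij}$ denote conditional expectation given $u_i$ and given $(u_i,u_j)$.

*Step 1: Projection of a pair score on one channel.* We claim that
$$\|\Pi_i\psi_{ij}\|\le|\rho_{ij}|\,\|\psi_{ij}\|.\tag{14}$$
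Given $x_i$, the score $\psi_{ij}$ has mean zero and is affine in $X=1_{\{x_j=1\}}$. Let
$$p=\mathbb E[X\mid u_i]=Q\big((h_j-\rho_{ij}u_i)/\varepsilon_{ij}\big).$$
A standard Gaussian law conditioned on a half-line satisfies $\mathbb V[g]\le\mathbb E[g'^2]$ [16]. Together with $\mathcal I\le1$, this gives
$$\mathbb V[p\mid x_i]\le\frac{\rho_{ij}^2}{\varepsilon_{ij}^2}\,\mathbb E[p(1-p)\mid x_i].$$
Since $\mathbb V[X\mid x_i]=\mathbb V[p\mid x_i]+\mathbb E[p(1-p)\mid x_i]$, we get $\mathbb V[p\mid x_i]\le\rho_{ij}^2\mathbb V[X\mid x_i]$. This proves (14).

*Step 2: Single-channel terms.* Write $u_i=\mathbf n_i^T\mathbf g$, with $\mathbf g$ standard Gaussian and $|\mathbf n_i|=1$. Then $\sum_i\mathbf n_i\mathbf n_i^T\preceq\beta\mathbf I$.

We use normalized number operators, a standard tool of Gaussian analysis [17]. For a symmetric matrix $\mathbf A$, let $T(\mathbf A)$ act on Hermite polynomials of total degree $k\ge1$ as
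$$T(\mathbf A)=\frac{\mathbf g^T\mathbf A\nabla-\operatorname{tr}(\mathbf A\nabla^2)}{k}.$$
In an orthonormal basis starting with $\mathbf n$, the operator $T(\mathbf n\mathbf n^T)$ multiplies the Hermite product of degrees $(k_1,\dots,k_M)$ by $k_1/k$. Hence $T$ is a linear, order-preserving map into the bounded self-adjoint operators on zero-mean $L^2$, with $T(\mathbf I)=1$. Moreover, $T(\mathbf n\mathbf n^T)$ dominates conditional expectation given $\mathbf n^T\mathbf g$.

Consequently, if unit vectors $\mathbf m_j$ and weights $w_j\ge0$ satisfy $\sum_jw_j\mathbf m_j\mathbf m_j^T\preceq\beta\mathbf I$, then every $\Psi\in L^2$ satisfies
$$\sum_jw_j\,\mathbb V\big[\mathbb E[\Psi\mid\mathbf m_j^T\mathbf g]\big]\le\beta\,\mathbb V[\Psi].\tag{15}$$
With unit weights, this is the dual form of an inequality of Guo and Zhang [18, Cor. 1]. In particular,
$$\Big\|\sum_ib_i\psi_i\Big\|^2\le\beta\sum_ib_i^2\,\mathcal I(h_i).\tag{16}$$
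Averaging (16) over the schedule proves the first assertion of the lemma.

*Step 3: Pair terms.* Let $T_i=T(\mathbf n_i\mathbf n_i^T)$. The Hermite basis shows that $T_i$ commutes with $\Pi_{ij}$ and that $\Pi_iT_i^{1/2}=\Pi_i$. The non-zero eigenvalues of $\mathbf n_i\mathbf n_i^T+\mathbf n_j\mathbf n_j^T$ are $1\pm\rho_{ij}$, so
$$1-|\rho_{ij}|\preceq T_i+T_j\preceq1+|\rho_{ij}|\quad\text{on the range of }\Pi_{ij}.\tag{17}$$

Let $\Psi$ have mean zero and norm one. Define
$$\Psi_i=T_i^{1/2}\Psi,\qquad q_i=\|\Psi_i\|^2,\qquad A_{ij}=\|(\Pi_{ij}-\Pi_i)\Psi_i\|.$$
Then $\sum_iq_i\le\beta$. Apply (15) conditionally on $u_i$, with $\mathbf m_j=(\mathbf n_j-\rho_{ij}\mathbf n_i)/\varepsilon_{ij}$ and $w_j=\varepsilon_{ij}^2$. Its hypothesis holds because $\varepsilon_{ij}\mathbf m_j$ is the projection of $\mathbf n_j$ onto $\mathbf n_i^\perp$. We obtain
$$\sum_{j\ne i}\varepsilon_{ij}^2A_{ij}^2\le\beta\big(q_i-\|\Pi_i\Psi_i\|^2\big).\tag{18}$$

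Put $f_i=\psi_i/\|\psi_i\|$ and $f_{ij}=\psi_{ij}/\|\psi_{ij}\|$. Then $|\langle\Psi,f_i\rangle|\le\|\Pi_i\Psi_i\|$, and
$$\langle\Psi,f_{ij}\rangle=\sum_{k\in\{i,j\}}\Big(\langle(\Pi_{ij}-\Pi_k)\Psi_k,T_k^{1/2}f_{ij}\rangle+\langle\Psi_k,\Pi_kf_{ij}\rangle\Big)+\langle\Pi_{ij}\Psi,(1-T_i-T_j)f_{ij}\rangle.$$
By (17), $\varepsilon_{ij}^2\|\Pi_{ij}\Psi\|^2\le2(q_i+q_j)$. Using (14) and (17) in the last display therefore gives
$$\varepsilon_{ij}|\langle\Psi,f_{ij}\rangle|\le\varepsilon_{ij}\sqrt{(1+|\rho_{ij}|)(A_{ij}^2+A_{ji}^2)}+2|\rho_{ij}|\sqrt{2(q_i+q_j)}.\tag{19}$$

We have $1+|\rho_{ij}|\le\min\{2,\beta\}$ and
$$\sum_{j\ne i}\rho_{ij}^2=[\mathbf R^2]_{ii}-1\le\beta-1.\tag{20}$$
By (18), the squares of the first terms in (19), together with the $\|\Pi_i\Psi_i\|^2$, sum to at most $\min\{2,\beta\}\beta^2$. By (20), the squares of the second terms sum to at most $8\beta(\beta-1)$. Minkowski's inequality yields
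$$\sum_i\langle\Psi,f_i\rangle^2+\sum_{i<j}\varepsilon_{ij}^2\langle\Psi,f_{ij}\rangle^2\le U_0^2,\qquad U_0=U-\sqrt{2\beta(\beta-1)}.$$
By duality, for arbitrary coefficients,
$$\Big\|\sum_ib_i\psi_i+\sum_{i<j}b_{ij}\varepsilon_{ij}\psi_{ij}\Big\|^2\le U_0^2\Big(\sum_ib_i^2\|\psi_i\|^2+\sum_{i<j}b_{ij}^2\|\psi_{ij}\|^2\Big).\tag{21}$$

*Step 4: The estimated variances.* Let $\tilde{\mathbf e}=\mathbf D^{1/2}\mathbf e$. By (1),
$$\tilde e_i=\frac{c_i\psi_i}{\sqrt{D_i}},\qquad\tilde e_{ij}=\frac{\varepsilon_{ij}\psi_{ij}}{\sqrt{D_{ij}}}-\gamma_{ij}\tilde e_i-\gamma_{ji}\tilde e_j,\qquad\gamma_{ij}=\frac{\varepsilon_{ij}K_{ij}}{\sqrt{D_iD_{ij}}}.$$
Since $\psi_{ij}$ is orthogonal to $\psi_i$, we may replace $\psi_{i|j}$ by $\psi_{i|j}-\psi_i$ in $K_{ij}$. Also $\psi_i=\mathbb E[\psi_{i|j}\mid x_i]$. Applying (6) to the pair and then (4), we get
$$\|\psi_{i|j}-\psi_i\|^2\le\big(G(|\rho_{ij}|)-1\big)\mathcal I(h_i)\le\frac{\rho_{ij}^2}{\varepsilon_{ij}^2}\,\mathcal I(h_i).$$
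Cauchy–Schwarz now gives $|\gamma_{ij}|\le|\rho_{ij}|$.

Let $\mathbf a$ be a unit vector, and set $a_{ji}=a_{ij}$. By (21), the terms of $\mathbf a^T\tilde{\mathbf e}$ without a factor $\gamma$ have time-averaged variance at most $U_0^2$. The rest is $-\sum_i\big(\sum_{j\neq i}a_{ij}\gamma_{ij}\big)\tilde e_i$. By (16) and (20), its time-averaged variance is at most $2\beta(\beta-1)$. The triangle inequality gives $\mathbf D^{1/2}\mathbf V\mathbf D^{1/2}\preceq U^2\mathbf I$. ∎

## Appendix E: Proof of Theorem 3

(a) Let $n=\lfloor\beta/2\rfloor$. Take $2n$ channels with correlation matrix $(1-\alpha)\mathbf1\mathbf1^T+\alpha\mathbf I$, whose eigenvalues lie in $[\alpha,\beta]$. Let $\mathcal A=\{1,\dots,n\}$.

The off-diagonal entries of $\mathbf C$ equal $c=1-2\vartheta/\pi$, where $\cos\vartheta=1-\alpha$. Since $\alpha\le1/2$, we have $c\ge1/3$. Since $1-\cos\vartheta\ge(2\vartheta/\pi)^2$ on $[0,\pi/2]$, we have $1-c\le\sqrt\alpha$.

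At $\mathbf h=\mathbf0$, the statistics $x_i-x_{i+n}$, $i\in\mathcal A$, have covariance $2(1-c)\mathbf I$. The Jacobian of their mean with respect to $\mathbf h_{\mathcal A}$ is $-\sqrt{2/\pi}\,\mathbf I$. The Cramér–Rao inequality gives $\mathbf J_{\mathcal A}\succeq\mathbf I/(\pi(1-c))$, so
$$\kappa\ge\frac{1+(n-1)c}{2(1-c)}\ge\frac{n+2}{6\sqrt\alpha}>\frac{\beta}{12\sqrt\alpha}.\tag{22}$$
Lemma 2 proves (a).

(b) Take two independent copies of this array, with unit variances and subsets $\mathcal A$ and $\mathcal A'$. The target is $\sum_{i\in\mathcal A,\,j\in\mathcal A'}\Sigma_{ij}$. These entries vanish, so the gradient $\mathbf a$ is the indicator of the corresponding $\rho_{ij}$. Use the following schedule.

- For a fraction $\delta$ of the time, all thresholds are zero.
- For a fraction $(1-\delta)/2$, they equal $\nu$ on $\mathcal A$ and $1$ elsewhere.
- For a fraction $(1-\delta)/2$, they equal $\nu$ on $\mathcal A'$ and $1$ elsewhere.

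For $i\in\mathcal A$ and $j\in\mathcal A'$, we have $\psi_{ij}=\psi_i\psi_j$ and $K_{ij}=K_{ji}=0$. Moreover,
$$D_{ij}=\delta(2/\pi)^2+(1-\delta)\mathcal I(\nu)\mathcal I(1).$$
Keeping only the first sub-interval in the average that defines $\mathbf V$, we find
$$\liminf_{\nu\to\infty}\ \delta\,\mathbf a^T\mathbf V\mathbf a\ge\Big(\frac\pi2\,\mathbf1^T\mathbf C_{\mathcal A}\mathbf1\Big)^2.\tag{23}$$

By Price's theorem, $\partial_{\rho_{ij}}\Pr(\mathbf x)=\partial_{h_i}\partial_{h_j}\Pr(\mathbf x)$. The full score of a correlation between the copies is thus a product of two threshold scores, one from each copy. Such a product is orthogonal to every function of a single copy. The correlations between the copies therefore form a decoupled block $\mathbf F_\times$ of $\mathbf F$. This block is the time average of the Kronecker product of the two threshold FIMs.

Discard the bits of $\mathcal A$ in the second sub-interval and those of $\mathcal A'$ in the third. The remaining bits of each copy have a positive definite threshold FIM that does not depend on $\nu$. Hence
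$$\mathbf F_\times\succeq\delta\,\mathbf J\otimes\mathbf J+k(1-\delta)\mathbf P,$$
where $\mathbf P$ projects onto the coordinates outside $\mathcal A\times\mathcal A'$, and $k>0$ is independent of $\delta$ and $\nu$. It follows that, for every $\nu$,
$$\delta\,\mathbf a^T\mathbf F^{-1}\mathbf a\le\mathbf a^T\Big(\mathbf J\otimes\mathbf J+\frac{k(1-\delta)}{\delta}\mathbf P\Big)^{-1}\mathbf a.\tag{24}$$
As $\delta\to0$, the Schur complement formula shows that the right side tends to $\big(\mathbf1^T(\mathbf J_{\mathcal A})^{-1}\mathbf1\big)^2$.

Combining (23) and (24), the supremum of $L$ over $\delta$ and $\nu$ is at least $\kappa^2$. By (22), this exceeds $\beta^2/(144\alpha)$. ∎
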